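\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{High moments of the volumes of random simplices and crosspolytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks[2]

\begin{document}

\begin{abstract}
We determine, up to a factor $1+o(1)$, the $n$th root of the $L_p$ norm of
the volume of a random simplex in an arbitrary $n$-dimensional convex body,
for $1\le p=o(n)$. For $B_q^n$ with $1\le q<2$ fixed, we find an explicit
formula for all $1\le p\le\infty$, with a phase transition when $p$ is of
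order $n^{q/2}$. For $p\ge C\sqrt n$ we show that simplices asymptotically
maximize this $n$th root among bodies of given volume, and that
crosspolytopes asymptotically maximize its symmetric analogue. The results
on general bodies use the recent proof of the
Kannan--Lov\'asz--Simonovits conjecture.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Write $\K^n$ for the set of convex bodies in $\R^n$, $\K_s^n$ for the subset
of origin-symmetric ones, and $B_q^n$ for the unit ball of $\ell_q^n$. Given
independent uniform random points $X_0,\ldots,X_n$ in $K$, set
$$U_K=\frac{|\conv\{X_0,\ldots,X_n\}|}{|K|},\qquad
V_K=\frac{|\conv\{\pm X_1,\ldots,\pm X_n\}|}{|K|},$$
the latter for $K\in\K_s^n$ only. Here $|\cdot|$ is volume; applied to a
vector or a matrix it will be the Euclidean or Hilbert--Schmidt norm. We
write $f\simeq g$ if $f/g\to1$ as $n\to\infty$, and $f\lesssim g$ if
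$f\le(1+o(1))g$. The body $K$ and the exponent $p$ are always allowed to
depend on $n$.

By computing second and fourth moments, Meckes \cite{Meckes} proved that for
$1\le p\le4$ and $1\le q\le\infty$,
\begin{equation}\label{E:meckes}
\|V_{B_q^n}\|_p^{1/n}\simeq2\|U_{B_q^n}\|_p^{1/n}
\simeq\sqrt{\frac{\alpha(1/q)}{n}},\qquad
\alpha(t)=\frac{e^{1-2t}\Gamma(1+3t)}{3\Gamma(1+t)^3}.
\end{equation}
He also found all the moments of $V_{B_2^n}$, and pointed out that for $q<2$
even the order of magnitude must change somewhere between $p=4$ and
$p=\infty$. Later work includes sixth moments of determinants with
independent entries \cite{BLP}, central limit theorems for log-determinants
\cite{NV} and for log-volumes of random simplices in $B_q^n$ \cite{AG}, and
large deviations in rotation-invariant models, where exact formulas are
available \cite{GKT}. In this paper we let $p$ grow with $n$, and we assume
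neither a product structure nor rotation invariance.

The Cram\'er transform of a random vector $X$ is
$$\Lambda^*(z)=\sup_\theta\bigl\{\langle\theta,z\rangle
-\log\E e^{\langle\theta,X\rangle}\bigr\}.$$
If $K$ has centroid $0$ and $X$ is uniform in $K$, with covariance matrix
$\Sigma$, define
$$\Psi_p(K)=\frac1{|K|}\sup_{\substack{u\ge0\\ z_1,\ldots,z_n\in\R^n}}
\det\Bigl(u\Sigma+\sum_{i=1}^nz_iz_i^T\Bigr)^{1/2}
\exp\Bigl(-\frac u2-\frac1p\sum_{i=1}^n\Lambda^*(z_i)\Bigr).$$

\begin{thm}\label{T:general}
Let $K\in\K^n$ have centroid $0$, and let $1\le p=o(n)$. Then
$$\|U_K\|_p^{1/n}\simeq\frac en\Psi_p(K)^{1/n}.$$
If $K\in\K_s^n$, then also
$\|V_K\|_p^{1/n}\simeq\frac{2e}n\Psi_p(K)^{1/n}$.
\end{thm}

The formula fails for the Euclidean ball at $p=n$. For $B_q^n$ the
variational problem can be solved, and larger values of $p$ can be treated
separately. For $q<\infty$, the $L_p$ norm of a coordinate of a uniform point
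in $B_q^n$ is
$$b_{p,q}=\left(\frac{\Gamma(\frac{p+1}q)\Gamma(1+\frac nq)}
{\Gamma(\frac1q)\Gamma(1+\frac{n+p}q)}\right)^{1/p},\qquad b_{\infty,q}=1.$$

\begin{thm}\label{T:lq}
Fix $q\in[1,\infty]$, and let $1\le p\le\infty$.
\begin{enumerate}
\item If $q<2$, then
$$\|V_{B_q^n}\|_p^{1/n}\simeq\max\left\{\sqrt{\frac{\alpha(1/q)}n},\
\frac{2e\,b_{p,q}}{n|B_q^n|^{1/n}}\right\}.$$
For $p=o(n)$ this reads
$$\|V_{B_q^n}\|_p^{1/n}\simeq\sqrt{\frac{\alpha(1/q)}n}
\max\Bigl\{1,\frac p{p_q}\Bigr\}^{1/q},\qquad
p_q=eq\left(\frac{n\Gamma(3/q)}{e\Gamma(1/q)}\right)^{q/2}.$$
\item If $q\ge2$, then $\|V_{B_q^n}\|_p^{1/n}\simeq\sqrt{\alpha(1/q)/n}$
when $p=o(n)$, and
$\|V_{B_q^n}\|_p^{1/n}\simeq2e\,n^{-1/2-1/q}|B_q^n|^{-1/n}$ when
$p/n\to\infty$.
\end{enumerate}
In each case $\|U_{B_q^n}\|_p^{1/n}\simeq\frac12\|V_{B_q^n}\|_p^{1/n}$.
\end{thm}

Thus for $q<2$, \eqref{E:meckes} holds precisely when $p\lesssim p_q$; for
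the crosspolytope, $p_1=\sqrt{2en}$. We do not determine the asymptotics when
$q>2$ and $p$ is proportional to $n$.

It is conjectured that the moments of $U_K$ are largest for simplices, and
those of $V_K$ for parallelotopes or crosspolytopes; see \cite{Meckes}, which
also gives references for the planar case. Meckes suggested that the cube is
extremal for small $p$, and a body close to $B_1^n$ for large $p$. To state
our result on this question, let $h$ denote differential entropy, and call a
random vector isotropic if it has mean $0$ and covariance $\Id$. Let $L$ be
the supremum of $e^{-h(X)/d}$ over all $d$ and all isotropic log-concave $X$
in $\R^d$, and let $L_s$ be the supremum over symmetric $X$ only. For $X$
uniform in a convex body, $e^{-h(X)/d}$ is the isotropic constant of the
body. We have $12^{-1/2}\le L_s\le L$, and $L<\infty$ by the slicing theorem
of Klartag and Lehec \cite{KL}. Put
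$b_p=b_{p,1}=\binom{n+p}n^{-1/p}$, and let $\Delta_n$ be an $n$-simplex.

\begin{thm}\label{T:max}
Let $1\le p\le\infty$.
\begin{enumerate}
\item We have
$$\sup_{K\in\K_s^n}\|V_K\|_p^{1/n}\simeq\max\{2L_s\sqrt{e/n},\,b_p\}.$$
If $p\ge2e^{3/2}L_s\sqrt n$, the supremum is
$\simeq\|V_{B_1^n}\|_p^{1/n}$.
\item We have
$$\max\{1/\sqrt{en},\,b_p\}\lesssim\|U_{\Delta_n}\|_p^{1/n}
\le\sup_{K\in\K^n}\|U_K\|_p^{1/n}\lesssim\max\{L\sqrt{e/n},\,b_p\}.$$
If $p\ge e^{3/2}L\sqrt n$, the supremum is
$\simeq\|U_{\Delta_n}\|_p^{1/n}$.
\end{enumerate}
\end{thm}

By Theorem \ref{T:lq}, the constant $2e^{3/2}L_s$ cannot be lowered. The
conjecture that cubes maximize $\|V_K\|_2$ in all dimensions is equivalent to
$L_s=12^{-1/2}$ \cite{FM}. At the scale of $n$th roots it therefore implies
the conjecture on $V_K$ for every $p$, with the cube giving way to the
crosspolytope at $p\simeq\sqrt{e^3n/3}$. A recent preprint \cite{OpenAI}
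announces that $L=1/e$. We do not use this result, but together with Theorem
\ref{T:max} it makes simplices asymptotically extremal for every
$p\in[1,\infty]$, and crosspolytopes for $p\ge2\sqrt{en}$.

The main tool is Proposition \ref{T:translation}, which says that exponential
moments of Lipschitz functions of a log-concave vector are produced by
translating the vector, at a cost given by $\Lambda^*$. The closest earlier
work is that of Augeri \cite{Augeri}, who established this mechanism for
products of the densities $ce^{-|x|^q}$, $q\le2$, following the Gaussian
arguments of Borell and Ledoux. The scale $n^{q/2}$ in Theorem \ref{T:lq}
corresponds to the speed $n^{1+q/2}$ found by Bordenave and Caputo \cite{BC}
for the spectral measure of Wigner matrices without Gaussian tails. The use of
$\Lambda^*$ as a cost for general log-concave measures was proposed by
Lata{\l}a and Wojtaszczyk \cite{LW}.

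Section \ref{S:gen} reduces our problem to one about a Lipschitz function of
a random matrix. Theorem \ref{T:general} is proved in Section
\ref{S:general}. We deduce Theorem \ref{T:lq} in Section \ref{S:lq}, and
Theorem \ref{T:max} in Section \ref{S:max}.

\section{General observations}\label{S:gen}

The letters $c,C$ stand for positive absolute constants which may change from
line to line. We use the Kannan--Lov\'asz--Simonovits inequality, for which
we refer to the recent preprint of Bizeul, Klartag and Lehec
\cite[Theorem 1.1]{BKL}, building on work of Song and Zhang: if $X$ is
log-concave with covariance $\Sigma$ and $f$ is locally Lipschitz, then
\begin{equation}\label{E:KLS}
\operatorname{Var}f(X)\le C\|\Sigma\|_{\mathrm{op}}\,\E|\nabla f(X)|^2.
\end{equation}
For Theorem \ref{T:lq} only the classical case of independent coordinates is
needed. By a standard argument \cite[Section 3.1]{Ledoux}, \eqref{E:KLS}
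implies for isotropic log-concave $X$ that
\begin{equation}\label{E:conc}
\E e^{f(X)-\E f(X)}\le e^{Ca^2}\quad
\text{if $f$ is $a$-Lipschitz and $a\le c$.}
\end{equation}
In particular, $\Lambda^*(z)\ge c\min\{|z|,|z|^2\}$.

For a random vector $X$ in $\R^n$, let $A$ be the $n\times n$ matrix whose
columns are independent copies of $X$, and set
$$D_p=D_p(X)=\|\det A\|_p^{1/n}.$$
Let $X$ be uniform in a body $K$ with centroid $0$. Then
$\det(X_1-X_0,\ldots,X_n-X_0)$ is a signed sum of $n+1$ copies of $\det A$,
and its average over $X_0$ is $\det(X_1,\ldots,X_n)$. Hence
$D_p^n\le n!|K|\|U_K\|_p\le(n+1)D_p^n$. Since $n!|K|V_K=2^n|\det A|$ in the
symmetric case, for all $1\le p\le\infty$ we have
\begin{equation}\label{E:reduction}
\|U_K\|_p^{1/n}\simeq\frac{eD_p}{n|K|^{1/n}},\qquad
\|V_K\|_p^{1/n}\simeq\frac{2eD_p}{n|K|^{1/n}}.
\end{equation}

\begin{lemma}\label{T:berwald}
If $X$ is uniform in a body $K\in\K^n$ with centroid $0$, and
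$1\le p\le r\le\infty$, then $D_r/b_r\le e^{1/p}D_p/b_p$.
\end{lemma}
\begin{proof}
Berwald's inequality \cite{Berwald} says that if $f\ge0$ is concave on an
$n$-dimensional convex body with its uniform probability measure, then
$\|f\|_p/b_p$ is nonincreasing in $p$. Let $\ell\ne0$ be a linear functional.
Each of the bodies $K\cap\{\pm\ell\ge0\}$ has volume at least $|K|/e$
\cite{Grunbaum}. Applying Berwald's inequality on them gives
$\|\ell(X)_\pm\|_r\le\kappa\|\ell(X)_\pm\|_p$, where
$\kappa=e^{1/p}b_r/b_p$. As $r\ge p$, it follows that
$\|\ell(X)\|_r\le\kappa\|\ell(X)\|_p$. Now apply this in each column of $A$
in turn, exchanging the $L_p$ and $L_r$ norms by Minkowski's integral
inequality.
\end{proof}

In the rest of this section $X$ is isotropic and log-concave. For a matrix $Z$
with columns $z_1,\ldots,z_n$ and $J\subset\{1,\ldots,n\}$, let $\vol(z_J)$
be the $|J|$-dimensional volume of the parallelotope spanned by
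$(z_i)_{i\in J}$, and put
$$P_Z(u)=\det(Z^TZ+u\Id)=\sum_Ju^{n-|J|}\vol(z_J)^2.$$
Let $(Z_J,A_{J^c})$ be the matrix whose columns are taken from $Z$ for indices
in $J$ and from $A$ otherwise. Because $X$ is centered, the determinants of
these matrices are orthogonal in $L_2$. Projecting the random columns one at
a time shows that their second moments are $(n-|J|)!\vol(z_J)^2$. Therefore
\begin{equation}\label{E:second}
\E\det(Z+\sqrt sA)^2=\sum_Js^{n-|J|}\E\det(Z_J,A_{J^c})^2
=\int_0^\infty P_Z(su)e^{-u}du.
\end{equation}
In particular the function $g(Z)=\log\|\det(Z+A)\|_2$ does not depend on the
law of $X$, and $D_2=(n!)^{1/2n}\simeq\sqrt{n/e}$.

\begin{lemma}\label{T:g}
The function $g$ is $1$-Lipschitz, $g(\kappa Z)\le g(Z)+n\log\kappa$ for
$\kappa\ge1$, and
\begin{equation}\label{E:laplace}
\sup_{u\ge0}P_Z(u)e^{-u}\le e^{2g(Z)}\le e(n+1)\sup_{u\ge0}P_Z(u)e^{-u}.
\end{equation}
\end{lemma}
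\begin{proof}
The gradient of $g$ is the average of $Z(Z^TZ+u\Id)^{-1}$ with respect to the
probability density proportional to $P_Z(u)e^{-u}$. The squared norm of this
matrix is at most $\tr(Z^TZ+u\Id)^{-1}=P_Z'(u)/P_Z(u)$, and integration by
parts gives $\int_0^\infty P_Z'e^{-u}\le\int_0^\infty P_Ze^{-u}$. Thus
$|\nabla g|\le1$. The second assertion follows from
$P_{\kappa Z}\le\kappa^{2n}P_Z$. The lower bound in \eqref{E:laplace} holds
because $P_Z$ is increasing, and the upper bound follows from
$P_Z(u)\le eP_Z(\frac n{n+1}u)$.
\end{proof}

The next lemma removes the singularity of $\log|\det|$.

\begin{lemma}\label{T:regular}
Let $0<\eta<1$ and $n\ge C\eta^{-2}$. The function
$F(B)=\frac12\log P_B(\eta^2n)$ is $(2\eta)^{-1}$-Lipschitz, and for all
$p\ge2$ and all $Z$,
\begin{gather}
\|\det A\|_p\le\|e^{F(A)}\|_p\le e^{\eta n}\|\det A\|_p,\label{E:reg1}\\
g(Z)-C\eta^{-2}\le\E F(A+Z)\le g(Z)+\eta n.\label{E:reg2}
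\end{gather}
Moreover, $D_1\simeq D_2$.
\end{lemma}
\begin{proof}
The gradient $B(B^TB+\eta^2n\Id)^{-1}$ has operator norm at most
$(2\eta\sqrt n)^{-1}$. So $F$ is $(2\eta)^{-1}$-Lipschitz, and it is
$(2\eta\sqrt n)^{-1}$-Lipschitz in each column. Using \eqref{E:conc} for one
column at a time, we get
\begin{equation}\label{E:four}
\log\|e^{F(A+Z)}\|_4\le\E F(A+Z)+C\eta^{-2}.
\end{equation}
Since $|\det B|\le e^{F(B)}$, the lower bounds in \eqref{E:reg1} and
\eqref{E:reg2} follow.

Let $A'$ be an independent copy of $A$. By \eqref{E:second} and the
monotonicity of $P_B$,
$$e^{2F(B)-\eta n}\le\E\det(B+\sqrt\eta A')^2
=\sum_J\eta^{n-|J|}\E\det(B_J,A'_{J^c})^2.$$
Set $B=A$ and take $L_{p/2}$ norms. By the triangle and Jensen inequalities
the right side has norm at most $(1+\eta)^n\|\det A\|_p^2$, which proves
\eqref{E:reg1}. Next set $B=A+Z$ and take expectations. By \eqref{E:second}
the middle term has expectation
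$\int_0^\infty P_Z((1+\eta)u)e^{-u}du\le(1+\eta)^ne^{2g(Z)}$, and Jensen's
inequality gives \eqref{E:reg2}.

Since $\eta$ is arbitrary, \eqref{E:four} and \eqref{E:reg2} with $Z=0$ show
that $D_4\simeq D_2$. As in \cite{Meckes}, H\"older's inequality
$D_2^3\le D_1D_4^2$ then gives $D_1\simeq D_2$.
\end{proof}

We will twice use the fact that for $a,b\ge0$ and $\gamma\ge1$,
\begin{equation}\label{E:endpoint}
\sup_{s,v\ge0}(as+bv^\gamma)e^{-s-v}=\max\{a/e,\ b(\gamma/e)^\gamma\}.
\end{equation}
Indeed, the function is convex on each segment where $s+v$ is constant, so
one may take $s=0$ or $v=0$.

\section{Random polytopes in arbitrary bodies}\label{S:general}

Theorem \ref{T:general} will follow from a statement about Lipschitz
functions, applied in dimension $d=n^2$.

\begin{prop}\label{T:translation}
For each $0<\eps<1/2$ there is $\rho_0>0$, depending only on $\eps$, with the
following property. Let $X$ be isotropic and log-concave in $\R^d$, let
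$F:\R^d\to\R$ be $1$-Lipschitz, and put
$$M(\lambda)=\sup_{z\in\R^d}\bigl\{\E F(X+z)-\Lambda^*(z)/\lambda\bigr\}.$$
Then for $0<\lambda\le\rho_0\sqrt d$, with infinite values permitted,
$$M((1-\eps)\lambda)-C\eps\sqrt d\le\frac1\lambda\log\E e^{\lambda F(X)}
\le M((1+\eps)\lambda)+C\eps\sqrt d.$$
\end{prop}

We first give the application, and prove Proposition \ref{T:translation}
afterwards. For a matrix $Z$ write $\Lambda^*(Z)=\sum_i\Lambda^*(z_i)$; this
is the Cram\'er transform of $A$.

\begin{prop}\label{T:det}
If $X$ is isotropic and log-concave in $\R^n$ and $1\le p=o(n)$, then
$$n\log D_p=m(p)+o(n),\qquad\text{where}\quad
m(p)=\sup_Z\{g(Z)-\Lambda^*(Z)/p\}.$$
\end{prop}
\begin{proof}
For $\kappa\ge1$, convexity gives
$\Lambda^*(Z/\kappa)\le\Lambda^*(Z)/\kappa$. So by Lemma \ref{T:g},
\begin{equation}\label{E:scaling}
m(p)\le m(\kappa p)\le m(p)+n\log\kappa.
\end{equation}
Let $p\ge2$, fix $0<\eta<1/2$, and let $F$ be as in Lemma \ref{T:regular}. For
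large $n$, Proposition \ref{T:translation} applies to $A$ and $2\eta F$, with
$\lambda=p/(2\eta)$ and $\eps=\eta^2$. Together with \eqref{E:reg1},
\eqref{E:reg2} and \eqref{E:scaling}, it gives
$$|n\log D_p-m(p)|\le C\eta n+C\eta^{-2},$$
which suffices. For $1\le p\le2$, use $D_1\simeq D_2$ and
$n\log D_2=g(0)\le m(p)\le m(2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:general}]
Both sides are linear invariants of $K$, so we may assume $\Sigma=\Id$. Now
combine Proposition \ref{T:det} with \eqref{E:laplace} and
\eqref{E:reduction}.
\end{proof}

For the Euclidean ball with $\Sigma=\Id$, the moments of linear functionals
are at most the Gaussian ones, so $\Lambda^*(Z)\ge|Z|^2/2$. Maclaurin's
inequality in \eqref{E:second} gives $g(Z)\le g(0)+|Z|^2/(2n)$, and hence
$m(n)=g(0)$. On the other hand, the exact formula in
\cite[Section 4]{Meckes} and Stirling's formula give
$D_n\simeq e^{1/4}D_2$. So Theorem \ref{T:general} does not extend to $p=n$.

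We turn to the proof of Proposition \ref{T:translation}, which is divided
into three claims. Let $\mu$ be the law of $X$ and $\mu_z$ the law of $X+z$.
Write $H(\cdot\,|\,\cdot)$ for relative entropy, $H(\nu)=H(\nu|\mu)$,
$I(\cdot\,;\cdot)$ for mutual information, and $W_2$ for the quadratic
Wasserstein distance. The letter $G$ denotes a standard Gaussian vector
independent of the variables already defined.

A measure is $t$-strongly log-concave if its density times $e^{t|x|^2/2}$ is
log-concave. If $\nu$ is such a probability measure, with barycenter $z$,
then
\begin{equation}\label{E:strong}
W_2(\nu',\nu)^2\le\frac2tH(\nu'|\nu),\qquad
\int e^{\langle\theta,x-z\rangle}d\nu\le e^{|\theta|^2/2t}
\end{equation}
for all probability measures $\nu'$ and all $\theta$; see
\cite[Chapters 5 and 6]{Ledoux}. We also need some standard facts on
exponential families \cite[Chapter 9]{BN}. Every $\nu$ with barycenter $z$
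satisfies $H(\nu)\ge\Lambda^*(z)$, and $\Lambda^*(z)$ is finite exactly when
$z$ is interior to the support of $\mu$. For such $z$ and each $t\ge0$ there is
a unique probability measure $\nu_{t,z}$ with barycenter $z$ which is
proportional to $e^{\langle\theta,x\rangle-t|x|^2/2}d\mu(x)$ for some
$\theta$. (For $t=0$ this uses that the Laplace transform of a log-concave
measure has open domain.) The measure $\nu_{t,z}$ is $t$-strongly
log-concave, and $H(\nu_{0,z})=\Lambda^*(z)$.

The first claim says that a strongly log-concave measure of small relative
entropy is nearly a translate of $\mu$. Combining the transport computation
below with a Poincar\'e inequality is a known method; see
Cordero-Erausquin \cite{CE}.

\begin{claim}\label{C:rigid}
Let $0<t,\sigma\le1$, and let $\nu$ be $t$-strongly log-concave with
barycenter $z$. Let $\tilde\mu=e^{-\phi}dx$ and $\tilde\nu$ be the
convolutions of $\mu$ and $\nu$ with the law of $\sigma G$. Let $T$ be the
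Brenier map from $\tilde\mu$ to $\tilde\nu$, and put
$\phi_x(v)=\phi(x+v)-\phi(x)-\langle\nabla\phi(x),v\rangle$. Then
\begin{equation}\label{E:transport}
\int\phi_x(Tx-x)\,d\tilde\mu\le H(\nu),\qquad
\int|Tx-x-z|^2d\tilde\mu\le\frac{CH(\nu)}{\sigma\sqrt t}.
\end{equation}
Consequently,
\begin{equation}\label{E:rigid}
W_2(\nu,\mu_z)^2\le Ct^{1/3}\bigl(d+H(\nu)/t\bigr).
\end{equation}
\end{claim}
\begin{proof}
We have $0\le\nabla^2\phi\le\sigma^{-2}\Id$, while $\tilde\nu=e^{-\psi}dx$
with $\nabla^2\psi\ge(t^{-1}+\sigma^2)^{-1}\Id\ge\frac t2\Id$. Caffarelli's
contraction theorem \cite{Caffarelli,CP} states that if
$\nabla^2\phi\le a\Id$ and $\nabla^2\psi\ge b\Id$, then $T$ is
$\sqrt{a/b}$-Lipschitz. So almost everywhere the eigenvalues of the symmetric
matrix $\nabla T$ lie in $(0,\ell]$, where $\ell=\sqrt2/(\sigma\sqrt t)$. The
identity $e^{-\phi}=e^{-\psi\circ T}\det\nabla T$ and integration by parts
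give
\begin{align*}
H(\nu)\ge H(\tilde\nu|\tilde\mu)
&=\int(\phi\circ T-\phi-\log\det\nabla T)\,d\tilde\mu\\
&=\int\phi_x(Tx-x)\,d\tilde\mu
+\int\tr(\nabla T-\Id-\log\nabla T)\,d\tilde\mu.
\end{align*}
Both integrands are nonnegative, and $s-1-\log s\ge(s-1)^2/(2\ell)$ on
$(0,\ell]$. This gives the first inequality in \eqref{E:transport}, and also
$\int|\nabla T-\Id|^2d\tilde\mu\le2\ell H(\nu)$. The second follows by
applying \eqref{E:KLS} to each coordinate of $Tx-x$. Finally, the triangle
inequality gives
$W_2(\nu,\mu_z)^2\le C\sigma^2d+CH(\nu)/(\sigma\sqrt t)$, and we take
$\sigma=t^{1/6}$.
\end{proof}

Next, strong log-concavity can be imposed at little extra cost.

\begin{claim}\label{C:cost}
If $0<t\le c$ and $\Lambda^*(z)<\infty$, then
$$H(\nu_{t,z})\le\Lambda^*(z)+Ct^{1/6}(\Lambda^*(z)+td).$$
\end{claim}
\begin{proof}
Put $H_s=H(\nu_{s,z})$ and $v_s=\int|x-z|^2d\nu_{s,z}$. On measures $\nu$
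with barycenter $z$, the functional $H(\nu)+\frac s2\int|x-z|^2d\nu$ differs
by a constant from $H(\nu|\nu_{s,z})$, so it is minimized by $\nu_{s,z}$.
Comparing two of these minimizers gives
$$\tfrac r2(v_r-v_s)\le H_s-H_r\le\tfrac s2(v_r-v_s),\qquad0\le r<s.$$
Thus $v_s$ is nonincreasing, $H_s$ is nondecreasing, and
$H_s\to H_0=\Lambda^*(z)$ as $s\to0$. Since
$|\sqrt{v_s}-\sqrt d|\le W_2(\nu_{s,z},\mu_z)$, \eqref{E:rigid} implies that
$|v_s-d|\le Cs^{1/6}(d+H_t/s)$ for $0<s\le t$. Therefore
$$H_s-H_{s/2}\le Cs^{1/6}(td+H_t).$$
Summing over $s=2^{-j}t$, $j\ge0$, yields $H_t-H_0\le Ct^{1/6}(td+H_t)$. For
small $t$ the term involving $H_t$ can be absorbed on the left.
\end{proof}

The last claim represents an arbitrary measure as a mixture of approximate
translates. Its first step, conditioning on a noisy Gaussian observation, is
Eldan's stochastic localization \cite{Eldan} in the information-theoretic
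form of El Alaoui and Montanari \cite{EM}. That observation carries too much
information for our purpose, so we compress it by means of a second one. Set
$\bar F(z)=\E F(X+z)$, which is $1$-Lipschitz.

\begin{claim}\label{C:mixture}
Let $0<t\le c$ and $\delta=t^{1/20}$. If $\nu$ is compactly supported and
$H=H(\nu)<\infty$, then there is a bounded random vector $\hat a$ such that
$$\E\Lambda^*(\hat a)\le H+C\delta(H+td),\qquad
\int F\,d\nu\le\E\bar F(\hat a)+C\sqrt{H/t+\delta d}.$$
\end{claim}
\begin{proof}
Let $Y$ have law $\nu$, let $S=Y+t^{-1/2}G$, and let $\nu^S$ be the
conditional law of $Y$ given $S$. Put
$$a=\E[Y|S],\qquad I=I(Y;S),\qquad Q=td+H+I.$$
Note that $I<\infty$ because $Y$ is bounded, and that
$\E\Lambda^*(a)\le\E H(\nu^S)=H+I$.

Let $\mu^S$ be the probability measure proportional to
$e^{-t|x-S|^2/2}d\mu(x)$. The chain rule for relative entropy gives
$\E H(\nu^S|\mu^S)\le H$. The function $\log(d\nu_{t,a}/d\mu^S)$ is affine,
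and $\nu^S$ and $\nu_{t,a}$ have the same barycenter, so
$$H(\nu^S|\mu^S)=H(\nu^S|\nu_{t,a})+H(\nu_{t,a}|\mu^S)
\ge H(\nu^S|\nu_{t,a}).$$
By \eqref{E:strong}, $\E W_2(\nu^S,\nu_{t,a})^2\le2H/t$. Claims
\ref{C:rigid} and \ref{C:cost} then give
\begin{equation}\label{E:w}
w:=\E W_2(\nu^S,\mu_a)^2\le\frac{4H+C\delta Q}t,\qquad
\E|Y-a|^2\le2d+2w.
\end{equation}

Let $\tau=t/\delta^2=t^{9/10}$, so that $\tau^{7/6}=\delta t$. Given $(Y,S)$,
draw $S'$ from $\nu_{\tau,\delta a}$, and set
$\hat a=\E[a|S']=\E[Y|S']$. By Claim \ref{C:cost} and
$\Lambda^*(\delta a)\le\delta\Lambda^*(a)$,
\begin{equation}\label{E:k}
k:=I(a;S')\le\E H(\nu_{\tau,\delta a})
\le C\delta(H+I)+C\tau^{7/6}d\le C\delta Q.
\end{equation}
By data processing, $I(Y;S')\le k$ as well. We next show that
\begin{equation}\label{E:v}
v:=\E|a-\hat a|^2\le4k/t.
\end{equation}
Let $a'$ be a conditionally independent copy of $a$ given $S'$. Then
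$$\E|a'-a|^2=2v,\qquad\E\langle S'-\delta a,a'-a\rangle=\delta v.$$
The law of $(a,S',a')$ has relative entropy $I(a,S';a')=I(S';a')=k$ with
respect to the product of the laws of $(a,S')$ and $a'$. Under that product,
\eqref{E:strong} shows that for any real $s$ the exponential of
$$s\langle S'-\delta a,a'-a\rangle-\frac{s^2}{2\tau}|a'-a|^2$$
has expectation at most $1$. The variational formula for relative entropy
therefore gives $s\delta v-s^2v/\tau\le k$. Taking $s=\delta\tau/2$ proves
\eqref{E:v}.

To bound $Q$, let $S''=Y+t^{-1/2}G'$ with a new independent standard Gaussian
vector $G'$. Comparing the conditional law of $S''$ given $(Y,S')$ with the
Gaussian law of mean $\hat a$ and covariance $t^{-1}\Id$, we get
$I(Y;S''|S')\le\frac t2\E|Y-\hat a|^2$. Also
$\E|Y-\hat a|^2=\E|Y-a|^2+v$. Hence by \eqref{E:w}--\eqref{E:v},
$$I=I(Y;S'')\le I(Y;S')+I(Y;S''|S')\le td+4H+C\delta Q.$$
Thus $Q\le2td+5H+C\delta Q$, and so $Q\le C(H+td)$ if $t$ is small.

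Finally, $\hat a$ is the barycenter of the conditional law of $Y$ given $S'$,
so $\E\Lambda^*(\hat a)\le H+I(Y;S')\le H+k$. Moreover,
$$\int F\,d\nu\le\E\bar F(a)+\sqrt w\le\E\bar F(\hat a)+\sqrt v+\sqrt w.$$
Both assertions now follow from \eqref{E:w}--\eqref{E:v}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{T:translation}]
Put $\rho=\lambda/\sqrt d$. By the Gibbs variational principle,
$$\frac1\lambda\log\E e^{\lambda F(X)}
=\sup_{\nu:\,H(\nu)<\infty}\Bigl\{\int F\,d\nu-\frac{H(\nu)}\lambda\Bigr\},$$
and by monotone convergence the supremum is unchanged if $\nu$ is required to
have compact support.

For the lower bound, take $t=\rho$ and $\nu=\nu_{t,z}$. By Claims
\ref{C:rigid} and \ref{C:cost},
$$W_2(\nu,\mu_z)\le Ct^{1/6}\sqrt{d+\Lambda^*(z)/t}
\le C\rho^{1/6}\bigl(\sqrt d+\Lambda^*(z)/\lambda\bigr).$$
Since $td/\lambda=\sqrt d$, another use of Claim \ref{C:cost} gives
$$\int F\,d\nu-\frac{H(\nu)}\lambda\ge\bar F(z)
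-(1+C\rho^{1/6})\frac{\Lambda^*(z)}\lambda-C\rho^{1/6}\sqrt d,$$
which is enough if $\rho_0$ is small.

For the upper bound, take $t=\rho/\eps^2$ in Claim \ref{C:mixture}, and let
$\lambda'=(1+\eps)\lambda$. Using
$\bar F(\hat a)\le M(\lambda')+\Lambda^*(\hat a)/\lambda'$, we obtain
$$\int F\,d\nu-\frac H\lambda\le M(\lambda')
-\frac{(\eps-C\delta)H}{\lambda'}+C\sqrt{\frac Ht}
+C\Bigl(\frac\delta{\eps^2}+\sqrt\delta\Bigr)\sqrt d.$$
Choose $\rho_0$ so that $t\le c$, $C\delta\le\eps/2$ and $\delta\le\eps^3$.
The last term is then at most $C\eps\sqrt d$, and the two terms involving $H$
add up to at most $C\lambda/(\eps t)=C\eps\sqrt d$.
\end{proof}

\section{Random crosspolytopes in $B_q^n$}\label{S:lq}

Let $X$ be uniform in $B_q^n$. Let $y$ have density proportional to
$e^{-|y|^q}$ (uniform on $[-1,1]$ if $q=\infty$), let $\sigma^2=\E y^2$, and
let $Y$ consist of $n$ independent copies $y_1,\ldots,y_n$ of $y$. Polar
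integration with respect to the $\ell_q$ norm, in each column, gives for
$p,q<\infty$
\begin{equation}\label{E:polar}
D_p(X)=\kappa_pD_p(Y),\quad b_{p,q}=\kappa_p\|y\|_p,\quad
\kappa_p=\left(\frac{\Gamma(1+\frac nq)}{\Gamma(1+\frac{n+p}q)}\right)^{1/p}.
\end{equation}
For $q=\infty$ the first identity holds with $\kappa_p=1$. By Stirling's
formula, $\kappa_p\simeq\kappa_2$ when $p=o(n)$. For $q<\infty$ we also have
$\sigma^2=\Gamma(3/q)/\Gamma(1/q)$, and $\|y\|_p/(p/eq)^{1/q}\to1$ as
$p\to\infty$.

\begin{prop}\label{T:iid}
Fix $q$. If $1\le q<2$ and $1\le p<\infty$, then
$D_p(Y)\simeq\max\{\sigma\sqrt{n/e},\|y\|_p\}$. If $2\le q\le\infty$ and
$1\le p=o(n)$, then $D_p(Y)\simeq\sigma\sqrt{n/e}$.
\end{prop}
\begin{proof}
Lemma \ref{T:regular} gives $D_p(Y)\gtrsim\sigma\sqrt{n/e}$. The conditional
expectation of the determinant given the diagonal entries is their product,
so $D_p(Y)\ge\|y\|_p$. For the upper bounds we may pass to subsequences and
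assume that either $p=o(n)$ or $p/n$ is bounded away from zero.

Suppose $p=o(n)$, and let $\Lambda_y^*$ be the Cram\'er transform of $y$.
Proposition \ref{T:det}, applied to $Y/\sigma$, gives
\begin{equation}\label{E:iid}
n\log\frac{D_p(Y)}\sigma=\sup_Z\Bigl\{g(Z/\sigma)
-\frac1p\sum_{i,j}\Lambda_y^*(Z_{ij})\Bigr\}+o(n).
\end{equation}
If $q\ge2$, then $y$ is subgaussian, so $\Lambda_y^*(x)\ge cx^2$. Since $g$
is $1$-Lipschitz, the supremum is at most
$g(0)+\sup_{r\ge0}(r/\sigma-cr^2/p)=g(0)+O(p)$, as required.

Let $q<2$ and fix $0<\eps<1$. For any $\nu$ with mean $x$, its entropy
relative to the law of $y$ is at least
$(1-\frac\eps2)\int|s|^qd\nu(s)-\log\E e^{(1-\eps/2)|y|^q}$. By Jensen's
inequality there is therefore an $R$ such that
$\Lambda_y^*(x)\ge(1-\eps)|x|^q$ for $|x|>R$. For $|x|\le R$ we have
$\Lambda_y^*(x)\ge c_Rx^2$ with $c_R>0$. As in the case $q\ge2$, replacing
all entries of modulus at most $R$ by zero lowers the expression in braces in
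\eqref{E:iid} by at most $O(p)$. After this replacement, the entries of a
column $z$ contribute at least
$(1-\eps)\|z\|_{\ell_q}^q\ge(1-\eps)|z|^q$ to the sum. Hadamard's inequality
gives $P_Z(u)\le\prod_i(u+|z_i|^2)$. Hence by \eqref{E:laplace} and
\eqref{E:endpoint} with $\gamma=2/q$,
\begin{align*}
D_p(Y)^2&\lesssim\sup_{s,r\ge0}(\sigma^2ns+r^2)e^{-s-2(1-\eps)r^q/p}\\
&=\max\Bigl\{\frac{\sigma^2n}e,\Bigl(\frac p{eq(1-\eps)}\Bigr)^{2/q}\Bigr\}.
\end{align*}
The second term matters only when $p\to\infty$, so letting $\eps\to0$ gives
the result.

Finally let $q<2$, with $p/n$ bounded away from zero. Put
$N=\sum_i|y_i|^q1_{\{|y_i|>R\}}$. If the constant $R$ is large enough, then
$\E e^{(1-\eps)N}\le e^{\eps p}$. By Hadamard's inequality and the bound
$N^{p/q}\le(p/(eq(1-\eps)))^{p/q}e^{(1-\eps)N}$,
$$D_p(Y)\le\bigl\||Y|\bigr\|_p\le R\sqrt n+\|N^{1/q}\|_p
\le R\sqrt n+e^\eps\Bigl(\frac p{eq(1-\eps)}\Bigr)^{1/q}.$$
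Since $\sqrt n=o(p^{1/q})$, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lq}]
For $p=o(n)$, combine Proposition \ref{T:iid} with \eqref{E:polar},
\eqref{E:reduction} and the case $p=2$ of \eqref{E:meckes}. The number $p_q$
is the solution of $(p/eq)^{1/q}=\sigma\sqrt{n/e}$. If $q<2$ and $p<\infty$
with $p/n$ bounded away from zero, we get $D_p(X)\simeq b_{p,q}$. Since
$D_p(X)\gtrsim D_2(X)$, this agrees with the stated maximum. As the sequence
$p$ was arbitrary, part (1) holds uniformly in $p<\infty$, and hence for
$p=\infty$ too.

Let $q\ge2$ and $p/n\to\infty$. Then $b_p\to1$, so $D_p(X)\simeq D_\infty(X)$
by Lemma \ref{T:berwald}. Hadamard's inequality gives
$D_\infty(X)\le n^{1/2-1/q}$. Paley's construction yields a Hadamard matrix of
order $n'$ whenever $n'-1$ is a prime congruent to $3$ modulo $4$. By the
prime number theorem in progressions, with its classical error term, we may
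take $0\le n-n'=o(n/\log n)$. Multiply this matrix by $(n')^{-1/q}$ and
complete it by an identity block. The result has columns in $B_q^n$, and
shows that $D_\infty(X)\gtrsim n^{1/2-1/q}$. Now use \eqref{E:reduction},
which also gives the assertion about $U_{B_q^n}$.
\end{proof}

\section{Random polytopes in extremal bodies}\label{S:max}

In this section $X$ is isotropic and log-concave in $\R^n$. We treat two
cases together: the general case, where we put $(\omega,L_*)=(1,L)$, and the
case of symmetric $X$, where we put $(\omega,L_*)=(2,L_s)$.

\begin{prop}\label{T:entropy}
If $1\le p=o(n)$, then
$$D_p\lesssim e^{h(X)/n}\max\Bigl\{L_*\sqrt{\frac ne},\
\frac p{\omega e^2}\Bigr\}.$$
\end{prop}

The idea is that a direction in which translation is cheap must carry a large
conditional entropy. We prove this after a small Gaussian smoothing, whose
effect is controlled by the next claim. The use of convexity in its proof
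follows Cover and Zhang \cite{CZ}.

\begin{claim}\label{C:smooth}
For $0<\sigma\le1$, we have $h(X+\sigma G)\le h(X)+C\sigma^{2/3}n$.
\end{claim}
\begin{proof}
Let $Y=X+\sigma G$ have density $e^{-\phi}$, and let $\bar X$ be the average
of $j$ independent copies of $X$. Courtade, Fathi and Pananjady
\cite[Theorem 4.1]{CFP} proved that the squared $W_2$ distance from
$\sqrt j\bar X$ to a standard Gaussian vector is at most $n(C_P-1)/j$, where
$C_P$ is the Poincar\'e constant of $X$. By \eqref{E:KLS}, there is thus a
standard Gaussian vector $G'=\sqrt j\bar X+R$ with $\E|R|^2\le Cn/j$. Take
$(\bar X,R)$ independent of $Y$.

Since $\nabla^2\phi\le\sigma^{-2}\Id$ and $\E\nabla\phi(Y)=0$, we have
$\E\phi(Y+\sigma R)\le h(Y)+Cn/j$. By Jensen's inequality,
$\E\phi(\bar X)\le\E\phi(X)\le\E\phi(Y)=h(Y)$. Put $\kappa=\sigma\sqrt j$.
Nonnegativity of relative entropy and convexity of $\phi$ give
$$h(Y+\sigma G')-n\log(1+\kappa)
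\le\E\phi\Bigl(\frac{Y+\sigma R+\kappa\bar X}{1+\kappa}\Bigr)
\le h(Y)+\frac{Cn}j.$$
With $j=\lceil\sigma^{-2/3}\rceil$, this shows that
$h(X+\sqrt2\sigma G)\le h(X+\sigma G)+C\sigma^{2/3}n$. Replace $\sigma$ by
$2^{-i/2}\sigma$ and sum over $i\ge1$. To finish, note that
$\limsup_{s\to0}h(X+sG)\le h(X)$, by lower semicontinuity of entropy relative
to the Gaussian measure.
\end{proof}

Now fix $0<\sigma\le1$, and let $Y=X+\sigma G$ have density $e^{-\phi}$. For a
unit vector $\theta$, let $h_\theta$ be the conditional entropy of
$\langle Y,\theta\rangle$ given the projection of $Y$ onto $\theta^\perp$.

\begin{claim}\label{C:line}
Uniformly over $z$ with $|z|\ge\sigma\sqrt n$ and $\Lambda^*(z)<\infty$,
$$\exp(h_{z/|z|})\gtrsim\omega e|z|/\Lambda^*(z).$$
\end{claim}
\begin{proof}
Let $\theta=z/|z|$ and $\beta=\Lambda^*(z)/|z|$. Shortening $z$ does not
increase $\beta$, so assume $|z|=\sigma\sqrt n$. For large $n$ we have
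$\beta\ge c$. Apply Claim \ref{C:rigid} to $\nu=\nu_{t,z}$ with
$t=n^{-1/2}$, and write $R=TY-Y-z$. By Claim \ref{C:cost} and
\eqref{E:transport},
$$\E\phi_Y(z+R)\le H(\nu)\lesssim\beta|z|,\qquad
\E|R|^2\le C\beta n^{3/4}.$$
Fix $r>1$ and let $\delta=r/|z|$, which is less than $1$ for large $n$. The
function $\phi_x$ is convex, vanishes at $0$, and satisfies
$|\nabla\phi_x(v)|\le|v|/\sigma^2$. Hence
$$\phi_Y(\delta z)\le\phi_Y(\delta(z+R))+\frac{\delta^2|z||R|}{\sigma^2}
\le\delta\phi_Y(z+R)+\frac{\delta^2|z||R|}{\sigma^2}.$$
Taking expectations, we obtain
\begin{equation}\label{E:shift}
\E[\phi(Y+r\theta)-\phi(Y)]\lesssim r\beta.
\end{equation}
In the symmetric case the same holds with $-\theta$ in place of $\theta$.

Condition on the projection of $Y$ onto $\theta^\perp$. Let $f$ and $\bar\xi$
be the conditional density and mean of $\xi=\langle Y,\theta\rangle$. Then $f$
is log-concave, and $f\le1/\sigma$ because of the smoothing. Let $E_\pm$ be
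the conditional expectation of $\phi(Y\pm r\theta)-\phi(Y)$; it is a relative
entropy, so it is nonnegative. A log-concave density on $\R$ has entropy at
most $1-\log\max f$ \cite{BM}, so Jensen's inequality gives
$$-\log f(\bar\xi\pm r)\le E_\pm+1-\log\max f.$$
If $|\xi-\bar\xi|\le\sqrt r$, log-concavity on $[\xi,\bar\xi+r]$ now implies
\begin{equation}\label{E:hazard}
\int_\xi^\infty f\ge f(\xi)(r-\sqrt r)\int_0^1e^{-s(E_++1)}ds
\ge f(\xi)\frac{r-\sqrt r}{E_++2},
\end{equation}
and similarly for $\int_{-\infty}^\xi f$ with $E_-$.

In the general case let $\pi=\int_\xi^\infty f$. In the symmetric case let
$\pi$ be the smaller of the two tails. Let $E$ be whichever of $E_\pm$
corresponds to the chosen tail. The variable $\int_\xi^\infty f$ is uniform on
$(0,1)$ and independent of the conditioning. So $\pi$ is uniform on
$(0,1/\omega)$, and $\E E\lesssim r\beta$ by \eqref{E:shift}. With
$\zeta=f(\xi)/\pi$, we have
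$$h_\theta=-\E\log f(\xi)=\log(\omega e)-\E\log\zeta
\ge\log(\omega e)-3\log\E\zeta^{1/3}.$$
The event $|\xi-\bar\xi|>\sqrt r$ has probability at most $2/r$. On it we use
$\zeta\le1/(\sigma\pi)$ and the Cauchy--Schwarz inequality, and off it we use
\eqref{E:hazard}. This gives
$$\E\zeta^{1/3}\le\Bigl(\frac{\E E+2}{r-\sqrt r}\Bigr)^{1/3}
+\frac C{\sigma^{1/3}\sqrt r}.$$
Since $\beta\ge c$, letting first $n\to\infty$ and then $r\to\infty$ shows
that $\E\zeta^{1/3}\lesssim\beta^{1/3}$, uniformly in $z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{T:entropy}]
We estimate $m(p)$. Let $\Lambda^*(Z)<\infty$. Replacing the columns of length
less than $\sigma\sqrt n$ by zero does not increase $\Lambda^*(Z)$, and
changes $g(Z)$ by at most $\sigma n$. Assume this has been done.

Suppose that $(z_i)_{i\in J}$ are linearly independent, and put
$\theta_i=z_i/|z_i|$. Write $Y=Y'+\sum_{i\in J}\xi_i\theta_i$, with $Y'$
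orthogonal to these vectors. Adding independent noise increases entropy, so
$h(Y')\ge-(n-|J|)\log L_*$. Conditioning on $Y'$ and on all the $\xi_j$ with
$j\ne i$ is the same as conditioning on the projection of $Y$ onto
$\theta_i^\perp$. Since conditioning decreases entropy, the chain rule gives
$$h(Y)\ge-(n-|J|)\log L_*+\log\vol(\theta_J)+\sum_{i\in J}h_{\theta_i}.$$
By Claim \ref{C:line},
$$\vol(z_J)\le e^{h(Y)+o(n)}L_*^{n-|J|}
\prod_{i\in J}\frac{\Lambda^*(z_i)}{\omega e},$$
uniformly in $Z$ and $J$. This is trivially true for dependent columns too.
Summing over $J$, we get
$$P_Z(u)\le e^{2h(Y)+o(n)}\prod_{i=1}^n
\Bigl(L_*^2u+\frac{\Lambda^*(z_i)^2}{\omega^2e^2}\Bigr).$$
Substitute $u=ns$ and $\Lambda^*(z_i)=pv_i/2$. Proposition \ref{T:det} and
\eqref{E:laplace} give
$$D_p^2\lesssim e^{2\sigma+2h(Y)/n}\sup_{s,v\ge0}
\Bigl(L_*^2ns+\frac{p^2v^2}{4\omega^2e^2}\Bigr)e^{-s-v}.$$
Apply \eqref{E:endpoint} with $\gamma=2$ and Claim \ref{C:smooth}, and let
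$\sigma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:max}]
For the upper bounds, let $X$ be isotropic and uniform in $K$, so that
$h(X)=\log|K|$. Put $p_*=\omega e^{3/2}L_*\sqrt n$. By Proposition
\ref{T:entropy} and Stirling's formula,
$$\frac{\omega eD_{p_*}}{n|K|^{1/n}}\lesssim\omega L_*\sqrt{\frac en}
=\frac{p_*}{en}\simeq b_{p_*}.$$
For $p\le p_*$ we have $D_p\le D_{p_*}$, and for $p\ge p_*$ Lemma
\ref{T:berwald} gives $D_p\lesssim D_{p_*}b_p/b_{p_*}$. By
\eqref{E:reduction}, this proves both upper bounds. Note that $b_p$ increases
with $p$, so both bounds are $\simeq b_p$ when $p\ge p_*$.

Theorem \ref{T:lq} gives $\|V_{B_1^n}\|_p^{1/n}\gtrsim b_p$. By Lemma
\ref{T:regular} and \eqref{E:reduction}, a symmetric body with isotropic
constant $L_K$ satisfies $\|V_K\|_1^{1/n}\simeq2L_K\sqrt{e/n}$. To finish
part (1), it remains to see that $L_K$ can approach $L_s$ as $n\to\infty$
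(compare \cite{FM}). Let $\mu=e^{-\phi}dx$ be a symmetric isotropic
log-concave measure on $\R^d$ with entropy $h$, where $\phi$ is lower
semicontinuous. Consider the symmetric convex bodies
$$K_j=\Bigl\{(x_1,\ldots,x_j)\in\R^{jd}:
\sum_{i=1}^j\phi(x_i)\le jh+j^{2/3}\Bigr\}.$$
Chebyshev's inequality for $\sum_i\phi(x_i)$ under $\mu^{\otimes j}$ shows
that $\log|K_j|=jh+o(j)$. So the uniform measure on $K_j$ has entropy $o(j)$
relative to $\mu^{\otimes j}$. By superadditivity and Pinsker's inequality,
the common law of its blocks $x_i$ tends to $\mu$ in total variation, and
hence has covariance at least $(1-o(1))\Id$. Different blocks are
uncorrelated, because $\phi$ is even. Thus $\liminf L_{K_j}\ge e^{-h/d}$.
Dimensions not divisible by $d$ are handled by taking a product with a cube of
dimension less than $d$.

For the simplex, $\|U_{\Delta_n}\|_2^{1/n}\simeq1/\sqrt{en}$
\cite[Section 2]{Meckes}, and the same holds for the $L_1$ norm by Lemma
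\ref{T:regular} and \eqref{E:reduction}. It remains to show that
$\|U_{\Delta_n}\|_p^{1/n}\gtrsim b_p$ when $b_p\ge1/\sqrt{en}$, which forces
$p\to\infty$. We have $U_{\Delta_n}=|\det(\xi^0,\ldots,\xi^n)|$, where
$\xi^i\in\R^{n+1}$ is the vector of barycentric coordinates of $X_i$. Each
coordinate has $L_p$ norm $b_p$. For $1<p<\infty$, the functions
$f_i=(\xi_i^i/b_p)^{p-1}$ have norm $1$ in $L_{p/(p-1)}$. By the Dirichlet
integral, $\E f_i\xi^i$ has $i$th coordinate $b_p$ and all other coordinates
$b_p/p$. H\"older's inequality and multilinearity give
$$\|U_{\Delta_n}\|_p\ge\det(\E f_0\xi^0,\ldots,\E f_n\xi^n)
=b_p^{n+1}\Bigl(1-\frac1p\Bigr)^n\Bigl(1+\frac np\Bigr),$$
and the case $p=\infty$ follows by taking limits. Since $b_p\ge1/(n+1)$, the
$n$th root of the right side is $\gtrsim b_p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} D. Alonso-Guti\'errez, F. Besau, J. Grote, Z. Kabluchko,
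M. Reitzner, C. Th\"ale, B.-H. Vritsiou and E. Werner, Asymptotic normality
for random simplices and convex bodies in high dimensions,
\emph{Proc. Amer. Math. Soc.} 149 (2021).

\bibitem{Augeri} F. Augeri, On heavy-tail phenomena in some large deviations
problems, arXiv:1706.06184.

\bibitem{BN} O. Barndorff-Nielsen, \emph{Information and Exponential Families
in Statistical Theory}, Wiley, 1978.

\bibitem{BLP} D. Beck, Z. Lv and A. Potechin, The sixth moment of random
determinants for arbitrarily distributed random entries, arXiv:2607.26857.

\bibitem{Berwald} L. Berwald, Verallgemeinerung eines Mittelwertsatzes von
J. Favard f\"ur positive konkave Funktionen, \emph{Acta Math.} 79 (1947).

\bibitem{BKL} P. Bizeul, B. Klartag and J. Lehec, Presenting a proof of the
Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.

\bibitem{BM} S. Bobkov and M. Madiman, The entropy per coordinate of a random
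vector is highly constrained under convexity conditions,
\emph{IEEE Trans. Inform. Theory} 57 (2011).

\bibitem{BC} C. Bordenave and P. Caputo, A large deviation principle for
Wigner matrices without Gaussian tails, \emph{Ann. Probab.} 42 (2014).

\bibitem{Caffarelli} L. Caffarelli, Monotonicity properties of optimal
transportation and the FKG and related inequalities,
\emph{Comm. Math. Phys.} 214 (2000).

\bibitem{CP} S. Chewi and A.-A. Pooladian, An entropic generalization of
Caffarelli's contraction theorem via covariance inequalities,
\emph{C. R. Math. Acad. Sci. Paris} 361 (2023).

\bibitem{CE} D. Cordero-Erausquin, Transport inequalities for log-concave
measures, quantitative forms, and applications,
\emph{Canad. J. Math.} 69 (2017).

\bibitem{CFP} T. Courtade, M. Fathi and A. Pananjady, Existence of Stein
kernels under a spectral gap, and discrepancy bounds,
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55 (2019); arXiv:1703.07707.

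\bibitem{CZ} T. Cover and Z. Zhang, On the maximum entropy of the sum of two
dependent random variables, \emph{IEEE Trans. Inform. Theory} 40 (1994).

\bibitem{EM} A. El Alaoui and A. Montanari, An information-theoretic view of
stochastic localization, \emph{IEEE Trans. Inform. Theory} 68 (2022).

\bibitem{Eldan} R. Eldan, Thin shell implies spectral gap up to polylog via a
stochastic localization scheme, \emph{Geom. Funct. Anal.} 23 (2013).

\bibitem{FM} M. Fradelizi and F. Mar\'in Sola, Entropy, slicing problem and
functional Mahler's conjecture, arXiv:2406.07406.

\bibitem{GKT} J. Grote, Z. Kabluchko and C. Th\"ale, Limit theorems for random
simplices in high dimensions, \emph{ALEA} 16 (2019).

\bibitem{Grunbaum} B. Gr\"unbaum, Partitions of mass-distributions and of
convex bodies by hyperplanes, \emph{Pacific J. Math.} 10 (1960).

\bibitem{KL} B. Klartag and J. Lehec, Affirmative resolution of Bourgain's
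slicing problem using Guan's bound, \emph{Geom. Funct. Anal.} 35 (2025).

\bibitem{LW} R. Lata{\l}a and J. O. Wojtaszczyk, On the infimum convolution
inequality, \emph{Studia Math.} 189 (2008).

\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon},
Amer. Math. Soc., 2001.

\bibitem{Meckes} M. W. Meckes, Volumes of symmetric random polytopes,
\emph{Arch. Math.} 82 (2004).

\bibitem{NV} H. H. Nguyen and V. Vu, Random matrices: law of the determinant,
\emph{Ann. Probab.} 42 (2014).

\bibitem{OpenAI} OpenAI, A sharp entropy bound and the simplex inequality for
isotropic constants, preprint, October 2026, \texttt{github.com/openai/math}.

\end{thebibliography}

\end{document}
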